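# The empirical likelihood prior and the Shannon capacity of general estimating equations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The empirical likelihood (EL) prior was introduced as the maximizer of an information functional built from the EL posterior. That functional is only a lower bound for Shannon mutual information, and its maximizer depends on unknown distributions. We study the Shannon information itself, for bounded smooth estimating functions, a vector parameter in a cube, and an open, uniformly nondegenerate class of distributions. Over-identification is allowed. We find, up to $o(1)$, the largest information that any prior and updating rule can guarantee. The EL posterior attains it, with a prior determined by the model. We then determine how closely the EL posterior can agree with the exact posterior of a parametric family in the model. The answer is governed by an explicit curvature, which vanishes for scalar parameters and for means but not, in general, for heteroskedastic regression. Suppose that the curvature is bounded away from zero and the prior is positive and Lipschitz. Then the expected Kullback-Leibler divergence between the two posteriors does not vanish for any Lipschitz family. Discontinuous families close the gap. The optimal rate is $n^{-1/4}$ for a fixed family and $n^{-1/3}$ for families depending on the sample size.

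## 1 Introduction

A reference prior is chosen so that the data supply as much information as possible about the parameter (Bernardo 1979; Berger, Bernardo, and Sun 2009). In a regular parametric model this principle leads to the Jeffreys prior, and the maximal information is the Shannon capacity of the model (Clarke and Barron 1994). Nuisance parameters are usually handled by first giving them a conditional prior (Sun and Berger 1998). In a model specified by estimating equations, the nuisance parameter is an entire distribution, and the aim is to avoid modelling it.

Bayesian empirical likelihood (BEL) avoids this task by inserting the empirical likelihood (EL) into Bayes' formula (Lazar 2003). Large-sample theory for this and related posteriors is well developed (Zhong and Ghosh 2016; Chib, Shin, and Simoni 2018), and connections with nonparametric Bayesian procedures are known (Schennach 2005; Grendár and Judge 2009). Clarke and Yuan (2010) proposed reference priors for ELs. Vexler, Zou, and Hutson (2018) expanded the expected log ratio of the EL posterior to the prior for a scalar parameter. They found that it is asymptotically maximized by the reciprocal of the sandwich standard deviation, which they called the EL prior.

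Two questions remain. First, the EL prior requires a distribution of the data to be assigned to every parameter value, and the estimating equations do not provide one. It is also unclear whether a different updating rule could extract more information. Second, the maximized functional is a Shannon information only if the EL posterior is an actual posterior. The usual explanation is that EL behaves like the likelihood of a least favorable family (Stein 1956; DiCiccio and Romano 1990; Owen 2001). However, such a family is least favorable at one point, whereas a prior spreads over the whole parameter space. For a scalar parameter, a differential equation yields a family that is least favorable throughout (van der Laan and Gruber 2016). For a vector parameter, the corresponding equations may be incompatible, as is familiar from parameter orthogonality (Cox and Reid 1987).

We answer both questions for bounded smooth estimating functions, under Conditions (C1)-(C3) below.

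1. We compute the capacity of the model when the nuisance distribution is chosen adversarially. The EL posterior attains it asymptotically, and all asymptotically optimal priors have the same explicit limit.
2. We determine the order of the smallest information that EL loses relative to an exact parametric analysis, allowing all measurable families. When an explicit curvature is bounded away from zero, Lipschitz families have a nonvanishing loss. The best rate is then $n^{-1/4}$ for a fixed family and $n^{-1/3}$ for a family depending on $n$.

To our knowledge, the capacity formula and these rates are new.

Section 2 derives the maximin prior. Section 3 treats the information loss and the second-order term of the capacity. Examples are given in Section 4 and concluding remarks in Section 5. Appendix A contains the proofs.

## 2 Maximin Empirical Likelihood Prior

We begin with the parametric setting. Let $\theta$ have prior $\pi$ on a closed cube $\Theta\subset\mathbb R^d$. Given $\theta$, let $X=(X_1,\ldots,X_n)$ be a sample from $P_\theta$ on a standard Borel space. Write $F=\{P_\theta\}$, and let $I_n(\pi,F)$ be the Shannon mutual information between $\theta$ and $X$. For regular $F$ with Fisher information $i(\theta)$, Clarke and Barron (1994) obtained

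$$I_n(\pi,F)=a_n+\int\pi(\theta)\log\frac{|i(\theta)|^{1/2}}{\pi(\theta)}\,d\theta+o(1),\qquad a_n=\frac d2\log\frac n{2\pi e}.\tag{1}$$

Here $|i(\theta)|$ is a determinant, and $\pi$ in $a_n$ is the numerical constant.

An *updating rule* $q$ assigns to each sample a distribution $q(\cdot\mid X)\ll\pi$. Its information is

$$I_n(\pi,F,q)=E\log\{q(\theta\mid X)/\pi(\theta)\},$$

taken to be $-\infty$ if the negative part is not integrable. If this quantity is finite and $\pi_F(\cdot\mid X)$ is the exact posterior, then

$$I_n(\pi,F)-I_n(\pi,F,q)=E\,\mathrm{KL}\{\pi_F(\cdot\mid X)\,\|\,q(\cdot\mid X)\}\ge0,\tag{2}$$

where KL is the Kullback-Leibler divergence. This is the variational bound of Barber and Agakov (2003).

Now let $G(x,\theta)\in\mathbb R^r$, $r\ge d$, be an estimating function. We assume throughout that $G$ is three times continuously differentiable in $\theta$ on a neighborhood of $\Theta$, and that $G$ and these derivatives are uniformly bounded. The model is a class $\mathcal P$ of distributions satisfying the following conditions for some constant $M$.

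**(C1)** Each $P\in\mathcal P$ has a parameter $\theta(P)\in\Theta$ with $E_PG\{X_1,\theta(P)\}=0$, and every point of $\Theta$ occurs.

**(C2)** For each $P\in\mathcal P$, the matrix $\Omega=E_PGG^\top$, evaluated at $\theta(P)$, satisfies $\Omega\succeq I/M$. Also, $|E_P\{G(X_1,t)-G(X_1,t')\}|\ge|t-t'|/M$ for all $t,t'\in\Theta$.

**(C3)** For each $P\in\mathcal P$ there is $\eta>0$ such that $\mathcal P$ contains every distribution $P'$ with $|dP'/dP-1|\le\eta$ that satisfies the estimating equation at some point of $\Theta$.

Condition (C2) gives uniform identification. Condition (C3) says that, locally, the estimating equation is the only restriction. Evaluating everything at $\theta(P)$, define

$$D=E_P\,\partial_\theta G,\qquad J(P)=D^\top\Omega^{-1}D,\qquad s_P(x)=-D^\top\Omega^{-1}G\{x,\theta(P)\}.$$

Thus $s_P$ is the efficient score and $J(P)$ is the efficient information (Qin and Lawless 1994).

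From now on, a *family* is any measurable assignment $\theta\mapsto P_\theta\in\mathcal P$ with $\theta(P_\theta)=\theta$. Neither continuity nor domination is required. A prior is *regular* if it has a positive Lipschitz density on $\Theta$.

The log EL ratio is

$$lr(\theta)=\sup\Big\{\sum_{i=1}^n\log(np_i):\ p_i>0,\ \sum_{i=1}^np_i=1,\ \sum_{i=1}^np_iG(X_i,\theta)=0\Big\}.$$

It may equal $-\infty$, so a truncation is needed before taking expectations, as Vexler, Zou, and Hutson (2018) observed. We use $lr_e=\max(lr,-n)$. The EL posterior is $\pi_e(\theta\mid X)\propto\pi(\theta)\exp\{lr_e(\theta)\}$, and its information is $I_n^e(\pi,F)=I_n(\pi,F,\pi_e)$. Put $\rho_n=n^{-1/2}\log^3n$.

The first result is a preliminary. It gives their expansion for vector parameters and over-identified equations, with the uniformity that we need.

*Proposition 1.* Assume (C1)-(C2), and let the density $\pi$ be bounded and bounded away from zero on $\Theta$. Then, uniformly over all families,

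$$I_n^e(\pi,F)=a_n+\int\pi(\theta)\log\frac{|J(P_\theta)|^{1/2}}{\pi(\theta)}\,d\theta+o(1).\tag{3}$$

For a regular prior, the remainder is $O(\rho_n)$.

The integral in (3) is maximized by $\pi\propto|J(P_\theta)|^{1/2}$, the EL prior of the family $F$. Since $F$ is unknown, we treat the model as a compound channel in the sense of Blackwell, Breiman, and Thomasian (1959). The statistician chooses the prior and the rule, and an adversary chooses the family. Define

$$j(\theta)=\inf_{P\in\mathcal P:\ \theta(P)=\theta}|J(P)|^{1/2},\qquad \pi^*(\theta)=\frac{j(\theta)}{\int_\Theta j},\qquad V_n=a_n+\log\int_\Theta j.\tag{4}$$

*Proposition 2.* Assume (C1)-(C3). Each of the three quantities

$$\inf_FI_n^e(\pi^*,F)\ \le\ \sup_{\pi,q}\inf_FI_n(\pi,F,q)\ \le\ \inf_F\sup_\pi I_n(\pi,F)\tag{5}$$

equals $V_n+o(1)$. The suprema range over all probability measures $\pi$ on $\Theta$ and all updating rules. Moreover, if priors $\pi_n$ satisfy $\inf_FI_n(\pi_n,F)\ge V_n-o(1)$, then $\pi_n$ converges weakly to $\pi^*$.

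The last quantity in (5) does not involve EL. It is the information guaranteed to a statistician who is told the family, chooses the best prior for it, and computes the exact posterior. The EL posterior with prior $\pi^*$ gives the same asymptotic guarantee without knowing the family.

## 3 Information Loss of the EL Posterior

By (2), the information lost by EL is

$$\Delta_n(\pi,F)=I_n(\pi,F)-I_n^e(\pi,F)=E\,\mathrm{KL}\{\pi_F(\cdot\mid X)\,\|\,\pi_e(\cdot\mid X)\}.$$

Thus $I_n^e$ is asymptotically the Shannon information of $F$ exactly when the two posteriors merge in this sense.

For $P\in\mathcal P$, let $\Pi f=f-E_P(fG^\top)\Omega^{-1}G$ be the residual of $f$ after regression on $G$. Define

$$B(x)=D^\top\Omega^{-1}\partial_\theta G(x,\theta),\qquad \kappa=\Pi(B-B^\top),\qquad K(P)=\sum_{k<l}E_P|\kappa_{kl}|,\tag{6}$$

where $\theta=\theta(P)$ and $\Pi$ acts entrywise. We call $K(P)$ the *curvature*. It measures how far a distribution fails to return to itself when it is moved along efficient scores around a small loop in $\Theta$. For a family, put $\bar K(F)=\int_\Theta K(P_\theta)\,d\theta$.

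*Proposition 3.* Assume (C1)-(C3). The following families can be chosen independently of the prior, and the bounds hold for every regular prior.

(i) There are families $F_n$ with $\Delta_n(\pi,F_n)=O(n^{-1/3})$.

(ii) There is a single family $F$ with $\Delta_n(\pi,F)=O(n^{-1/4})$.

(iii) If $K$ vanishes on $\mathcal P$, there is a single family $F$, Lipschitz on each cell of a finite partition into cubes, with $\Delta_n(\pi,F)=O(\rho_n)$.

Lipschitz continuity of a family always refers to total variation. The families in (i) and (ii) can be placed arbitrarily close to any continuous family, because an open total-variation tube around that family again satisfies (C1)-(C3).

The next result shows that the exponents cannot be improved.

*Proposition 4.* Assume (C1)-(C2), and let $\pi$ be regular. There are constants $c,C>0$ such that every family $F$ has the following properties.

(i) For all $n\ge2$, $\ \Delta_n(\pi,F)\ge c\bar K(F)^2n^{-1/3}-C\rho_n$.

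(ii) $\limsup_{n\to\infty}n^{1/4}\Delta_n(\pi,F)\ge c\bar K(F)$.

(iii) If $F$ is Lipschitz on a subcube $Q$ with $\int_QK(P_\theta)\,d\theta>0$, then $\liminf_{n\to\infty}\Delta_n(\pi,F)>0$.

Combining (i) with (3) gives an inequality that makes no reference to EL. Every family in the model satisfies

$$I_n(\pi,F)\ge a_n+\int\pi(\theta)\log\frac{|J(P_\theta)|^{1/2}}{\pi(\theta)}\,d\theta+c\bar K(F)^2n^{-1/3}-C\rho_n.\tag{7}$$

Curvature therefore forces a parametric family to carry more information than the semiparametric bound predicts.

*Corollary 1.* Assume (C1)-(C3) and $\inf_{\mathcal P}K>0$, and let $\pi$ be regular. Then

$$\inf_F\Delta_n(\pi,F)\asymp n^{-1/3}.$$

Some fixed family has loss $O(n^{-1/4})$, and none has loss $o(n^{-1/4})$. A fixed family whose loss tends to zero is not Lipschitz on any subcube.

The exponent $1/3$ also appears in the capacity when the least informative distributions are curved and lie well inside the model.

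*Corollary 2.* Assume (C1)-(C3). Suppose that, for some $a>0$, every $P\in\mathcal P$ with $|J(P)|^{1/2}<j\{\theta(P)\}+a$ has $K(P)\ge a$ and satisfies (C3) with $\eta=a$. Then

$$\inf_FI_n^e(\pi^*,F)=V_n+O(\rho_n),\qquad \inf_F\sup_\pi I_n(\pi,F)-V_n\asymp n^{-1/3}.$$

The exponents arise from a balance of two effects. On a cell of side $\varepsilon$, a family can follow the efficient scores up to an error $O(\varepsilon)$, which adds information $O(\varepsilon^2)$. Jumps between cells reveal on which side of a boundary the parameter lies, which adds $O\{1/(\varepsilon\sqrt n)\}$. These terms balance at $\varepsilon=n^{-1/6}$. A fixed family needs jumps at arbitrarily small scales, and this produces the slower rate.

Our fixed family is in the spirit of Alberti's (1991) Lusin theorem for gradients and the horizontal surfaces of Balogh, Hoefer-Isenegger, and Tyson (2006). The lower bounds use a truncated difference energy of the kind that approximates the Mumford-Shah functional (Gobbino 1998). No theorem from these papers is needed in the proofs.

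## 4 Examples

*Means.* For $G=x-\theta$, the matrix $B$ is symmetric, so $K=0$. Let the sample space be the unit ball of $\mathbb R^d$, with $\Theta$ in its interior. Let $\mathcal P$ contain all distributions with mean in $\Theta$ and covariance $\Omega\succ I/M$, where $M$ is large. Since $\operatorname{tr}\Omega\le1-|\theta|^2$, we have $\det\Omega\le\{(1-|\theta|^2)/d\}^d$. Equality holds for the exit distribution of Brownian motion started at $\theta$. Hence

$$\pi^*(\theta)\propto(1-|\theta|^2)^{-d/2}.$$

For $d=1$ this is the arcsine prior, restricted to $\Theta$.

*Simple linear regression.* Let $v=(1,z)^\top$ and $G=v(y-v^\top\theta)$, with $(z,y)$ bounded, and put $\Sigma=Evv^\top$. If $E(y\mid z)=v^\top\theta$, functions of $z$ are orthogonal to $G$, and

$$\kappa=\Sigma\Omega^{-1}vv^\top-vv^\top\Omega^{-1}\Sigma.$$

This vanishes exactly when $v$ is almost surely an eigenvector of $\Sigma\Omega^{-1}$. If $z$ takes at least three values, that is equivalent to $\Omega\propto\Sigma$.

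For instance, take $z$ uniform on $\{-1,0,1\}$ and errors $\pm(2+z)$ with an independent fair sign. Then $\Sigma$ is diagonal and $\Omega$ is not, so $K>0$. For large $M$ and a sufficiently large bounded sample space, the distributions with parameter in $\Theta$, $\Sigma\succ I/M$, $\Omega\succ I/M$ and $K>1/M$ form a class to which Corollary 1 applies.

*A ratio of complex means.* Identify $\mathbb R^2$ with $\mathbb C$. Let $b$ be a cube root of unity, let $\zeta=\pm1$, and put $G=b-(1+\mathrm i\zeta)\theta$. Let $\mathcal P$ contain all distributions on these six points whose parameter lies in a small square around zero. Conditions (C1)-(C3) hold, with any $\eta$.

At $\theta=0$, the variable $b$ is uniform and $|J|^{1/2}=2\{1+(E\zeta)^2\}$. Also, $\kappa_{12}$ is a nonzero constant times $\Pi(\zeta-E\zeta)$. The least informative distributions have $E\zeta=0$. Their curvature is positive, since otherwise $\zeta$ would be a function of $b$, giving $|E\zeta|\ge1/3$. By compactness, Corollary 2 applies when the square is small enough.

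## 5 Conclusion

Under (C1)-(C3), general estimating equations have a Shannon capacity analogous to that of a parametric model. The EL posterior attains it asymptotically with the prior (4). The EL posterior is also asymptotically the exact posterior of some parametric family. When the curvature is bounded away from zero, that family cannot be smooth, and the optimal rates are those of Corollary 1.

The lower bounds concern families whose only parameter is $\theta$. They do not exclude closer agreement with Bayesian models that integrate over a nuisance distribution. We have not treated unbounded estimating functions or identified the leading constants in the rates.

## Appendix A. Proofs

After an affine change of parameter, take $\Theta=[0,1]^d$. We may assume that $n$ is large. The constants $c,C$ depend only on $G$, $M$ and the stated bounds on the prior. The norm $\|\cdot\|$ of a measure is its total variation norm.

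For a family, write $s_\theta=s_{P_\theta}$, $J_\theta=J(P_\theta)$ and $S=S_\theta=n^{-1/2}\sum_is_\theta(X_i)$. Under $P_\theta$, the vector $S$ has mean zero and covariance $J_\theta$. By Hoeffding's inequality, $Ee^{b|S|}$ is uniformly bounded for each fixed $b$.

Condition (C2) gives $cI\preceq J\preceq CI$. It also gives $|\theta(P)-\theta(P')|\le M|\int G\{x,\theta(P')\}\,d(P-P')|$. Consequently $\theta$, $D$, $\Omega$ and $J$ are Lipschitz functions of $P$, and

$$\sup_x|s_P(x)-s_{P'}(x)|\le C\|P-P'\|.\tag{A.1}$$

Let $H$ be either $\mathbb R^d$ or a cube of side at least one containing zero. Define

$$z_H(y)=\int_He^{h^\top y-h^\top Jh/2}dh,\qquad \varphi_H(h\mid y)=\frac{e^{h^\top y-h^\top Jh/2}}{z_H(y)},\quad h\in H.$$

We omit the subscript when $H=\mathbb R^d$. Gaussian integration gives

$$\tfrac d2\log n-E\log z(S)=a_n+\log|J|^{1/2}.\tag{A.2}$$

*Lemma A1.* The function $\varphi_H(h\mid y)$ and its first two derivatives in $y$ are bounded by $Ce^{C|y|-|h|}$. If $b=\operatorname{dist}(0,\partial H)$, then

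$$E\log\{z(S)/z_H(S)\}\le C/(1+b^2).$$

*Proof.* Let $h^*$ maximize the exponent $\psi(h)=h^\top y-h^\top Jh/2$ over the closure of $H$. Since $\psi(h^*)\ge0$, we have $|h^*|\le C|y|$. Strong concavity gives $\psi(h)\le\psi(h^*)-c|h-h^*|^2$ on $H$. On a unit subcube containing $h^*$, we have $\psi\ge\psi(h^*)-C(1+|y|)$. Thus $\varphi_H\le Ce^{C|y|-2|h|}$.

The derivatives are $\varphi_H(h-m)$ and $\varphi_H\{(h-m)(h-m)^\top-V\}$, where $m$ and $V$ are the mean and covariance of $\varphi_H$. Both $m$ and $V$ are bounded by $Ce^{C|y|}$, which proves the first assertion.

The ratio $z_H(y)/z(y)$ is the probability of $H$ under $N(J^{-1}y,J^{-1})$. Its negative logarithm is always at most $C(1+|y|^2)$. For large $b$ and $|J^{-1}y|\le b/2$, it is at most $C/b^2$ by Chebyshev's inequality. The second assertion follows from $E|S|^4\le C$. ∎

*Lemma A2.* Let $f$ be bounded with $Ef(X_1)=0$. Then, for $h\in H$,

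$$\Big|E\Big\{\varphi_H(h\mid S)\sum_{i=1}^nf(X_i)\Big\}\Big|\le Ce^{-|h|}\big\{\sqrt n\,|E(sf)|+\|f\|_\infty\big\}.$$

*Proof.* The expectation equals $nE[f(X_1)\varphi_H\{h\mid S'+s(X_1)/\sqrt n\}]$, where $S'$ is independent of $X_1$. Expand around $S'$. The constant term has expectation zero. Lemma A1 bounds the linear term and the second-order remainder by the two stated terms. ∎

Let $N_\theta$ be the law of $\theta+h/\sqrt n$ when $h$ has density $\varphi(\cdot\mid S_\theta)$, computed with $J_\theta$. Extend $\pi$ by zero outside $\Theta$ and put

$$\omega_n=\iint e^{-|h|}\,|\pi(\theta+h/\sqrt n)-\pi(\theta)|\,d\theta\,dh.$$

*Lemma A3.* Under the assumptions of Proposition 1, both the absolute remainder in (3) and $\int\pi(\theta)E_\theta\|\pi_e(\cdot\mid X)-N_\theta\|\,d\theta$ are at most $C(\rho_n+\omega_n)$.

*Proof.* Fix $\theta$ and put $\ell=\log n$. Consider the event on which the sample averages of $G$, $\partial_\theta G$ and $GG^\top$ are within $\ell/\sqrt n$ of their expectations, uniformly over $\Theta$. Hoeffding's inequality on a grid of mesh $1/n$ shows that its complement has probability $O(n^{-3})$. The complement is negligible, since $|\log(\pi_e/\pi)|\le n$ and $|S|^2\le Cn$. We work on this event.

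Write $t=\theta+h/\sqrt n$ and $\bar G(t)=n^{-1}\sum_iG(X_i,t)$. EL duality (Owen 2001) gives

$$-lr(t)=\sup_\lambda\sum_i\log\{1+\lambda^\top G(X_i,t)\},$$

where all arguments of the logarithms must be positive. Take $\lambda=c\bar G(t)$ and use $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. This yields $-lr(t)\ge cn|\bar G(t)|^2$. By (C2) and $|h|^2\le dn$,

$$-lr_e(t)\ge c|h|^2\qquad\text{for }|h|\ge2M\ell.\tag{A.3}$$

Next fix a constant $A$ and let $|h|\le A\ell$. Then $|\bar G(t)|=O(\ell/\sqrt n)$. For small $\lambda$, the dual objective is

$$n\big\{\lambda^\top\bar G(t)-\tfrac12\lambda^\top\Omega\lambda+O(|\lambda|^2\ell/\sqrt n+|\lambda|^3)\big\}.$$

It is concave, and it is negative on a sphere whose radius is a large multiple of $\ell/\sqrt n$. Its maximum is therefore $\frac n2\bar G(t)^\top\Omega^{-1}\bar G(t)+O(\rho_n)$. Since $\sqrt n\,\bar G(t)=\sqrt n\,\bar G(\theta)+Dh+O(\ell^2/\sqrt n)$, we obtain

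$$lr_e(t)-lr_e(\theta)=h^\top S-\tfrac12h^\top Jh+O(\rho_n).\tag{A.4}$$

Also, $-lr_e(\theta)\le C\ell^2$ and $|S|\le C\ell$, with $C$ independent of $A$.

Set $g(h)=\pi(t)\exp\{lr_e(t)-lr_e(\theta)\}/z(S)$. The EL posterior density of $h$ is $g/\int g$, and

$$\log\{\pi_e(\theta\mid X)/\pi(\theta)\}=\tfrac d2\log n-\log z(S)-\log\textstyle\int g.$$

By (A.3), we can choose $A$ so that both $g$ and $\varphi(\cdot\mid S)$ have mass $O(n^{-1})$ outside $|h|\le A\ell$. If $\theta$ is at least $A\ell/\sqrt n$ from $\partial\Theta$, then (A.4) gives $c\le\int g\le C$ and

$$\int|g(h)-\pi(\theta)\varphi(h\mid S)|\,dh\le C\rho_n+\int|\pi(t)-\pi(\theta)|\,\varphi(h\mid S)\,dh.$$

Lemma A1 and (A.2) now give both assertions for these $\theta$. The remaining $\theta$ have volume $O(\ell/\sqrt n)$. For them, (A.4) and $lr_e\le0$ give $|\log(\pi_e/\pi)|\le C\ell^2$, so they contribute $O(\rho_n)$. ∎

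*Proof of Proposition 1.* Continuity of translations in $L^1$ gives $\omega_n\to0$. For a regular prior, $\omega_n=O(n^{-1/2})$. Apply Lemma A3. ∎

We next bound the Shannon information from above. When the density exists, write

$$e_{\theta,t}=dP_t/dP_\theta-1-(t-\theta)^\top s_\theta.$$

*Lemma A4.* Partition $\Theta$ into cubes of side $\varepsilon\ge n^{-1/2}$. Suppose that $1/2\le dP_t/dP_\theta\le2$ whenever $\theta$ and $t$ lie in the same cell. Let the density $\pi$ be bounded, bounded away from zero, and uniformly Lipschitz within cells. Then there is a distribution $M_n$ of $X$ such that, for every $\theta$,

$$\mathrm{KL}(P_\theta^n\|M_n)\le a_n+\log\frac{|J_\theta|^{1/2}}{\pi(\theta)}+\frac C{\varepsilon\sqrt n}+Cn\int_He^{-|h|}\|e_{\theta,\theta+h/\sqrt n}\|_\infty^2\,dh.$$

Here $H=\sqrt n(Q-\theta)$, and $Q$ is the cell containing $\theta$.

*Proof.* As in Xie and Barron (1997), we place extra prior mass near boundaries. For $t\in Q$, put $\beta(t)=\{1+n\operatorname{dist}(t,\partial Q)^2\}^{-1}$. Let $w=\pi(1+A\beta)/Z$, where $A$ is a constant to be chosen and $Z\le1+CA/(\varepsilon\sqrt n)$ is the normalizer. Set $M_n=\int P_t^nw(t)\,dt$.

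Write $t=\theta+\delta$, $\delta=h/\sqrt n$, and

$$\log(dP_t^n/dP_\theta^n)=h^\top S-\tfrac12h^\top Jh+R(h).$$

Restricting the mixture to $Q$ and applying Jensen's inequality gives

$$\mathrm{KL}(P_\theta^n\|M_n)\le\tfrac d2\log n-E\log z_H(S)-E\int_H\varphi_H(h\mid S)\{\log w(t)+R(h)\}\,dh.\tag{A.5}$$

Put $e=e_{\theta,t}$, $b=\|e\|_\infty\le C$ and $u=\delta^\top s+e$. Expand $E_\theta\{(1+u)G(X_1,t)\}=0$ and use $E(Gs^\top)=-D$. The terms linear in $\delta$ cancel, so $|E(se)|\le C(|\delta|^2+|\delta|b)$.

Now write $R(h)=\sum_if(X_i)+m$ with $f$ centered. Since $Eu=0$ and $\log(1+u)=u-u^2/2+O(|u|^3)$,

$$\|f\|_\infty\le C(b+|\delta|^2),\qquad |E(sf)|\le C(b^2+|\delta|^2),\qquad |m|\le Cn(b^2+|\delta|^3).$$

Lemmas A1 and A2, together with $b\le nb^2+1/n$, yield

$$|E\{\varphi_H(h\mid S)R(h)\}|\le Ce^{-|h|}\{nb^2+(1+|h|^3)/\sqrt n\}.$$

Replacing $\log\pi(t)$ by $\log\pi(\theta)$ in (A.5) costs $O(n^{-1/2})$. Replacing $z_H$ by $z$ costs at most $C\beta(\theta)$.

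Finally, $E\varphi_H(\cdot\mid S)$ has at least half its mass on a fixed ball, where $\beta(t)\ge c\beta(\theta)$. Hence

$$E\int_H\varphi_H\log\{1+A\beta(t)\}\,dh\ge\tfrac12\log\{1+cA\beta(\theta)\}\ge\tfrac12\beta(\theta)\log(1+cA).$$

For large $A$, this absorbs $C\beta(\theta)$. The result follows from (A.2). ∎

We use this lemma through the standard inequality

$$I_n(\pi',F)\le\int\mathrm{KL}(P_\theta^n\|M_n)\,\pi'(d\theta),\tag{A.6}$$

which holds for every prior $\pi'$.

We also need the derivative of the efficient score. Suppose that $P,P'\in\mathcal P$, $\theta(P')=\theta(P)+\delta$, $|\delta|\le C\varepsilon$, and $P'=(1+\delta^\top s_P)P+O(\varepsilon^2)$ in total variation. Then $D(P')$ and $\Omega(P')$ are affine in $\delta$ up to $O(\varepsilon^2)$. Taylor expansion therefore gives

$$s_{P',l}\,P'=\Big(s_l+\sum_k\delta_kW_{kl}\Big)P+O(\varepsilon^2),\qquad W_{kl}=s_ks_l-B_{lk}+b_{kl}^\top G.\tag{A.7}$$

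Here $s=s_P$, and the bounded vectors $b_{kl}$ depend only on $P$. In particular, $\Pi(W-W^\top)=\kappa$.

*Proof of Proposition 3.* For $P\in\mathcal P$ with parameter $\theta$, and $t\in\Theta$ near $\theta$, define the tilt

$$\frac{dT_tP}{dP}=1+\lambda(t)^\top G(\cdot,\theta),\qquad \lambda(t)=-\big[E_P\{G(\cdot,t)G(\cdot,\theta)^\top\}\big]^{-1}E_PG(\cdot,t).$$

It is a probability distribution satisfying the estimating equation at $t$. We have $\lambda(\theta)=0$ and $\partial\lambda(\theta)=-\Omega^{-1}D$, and the second derivatives of $\lambda$ are bounded. Thus, uniformly in $x$,

$$\log(dT_tP/dP)=(t-\theta)^\top s_P+O(|t-\theta|^2).\tag{A.8}$$

By (C3) and induction, each $P$ has a length $L(P)>0$ such that successive tilts of total length at most $L(P)$, and their limits, remain in $\mathcal P$. Cover $\Theta$ by finitely many balls with centers $\theta(P)$ and radii $L(P)/2$. Choose a dyadic level $k_0$ such that $d2^{-k_0}$ is sufficiently small and is less than all these radii.

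For a cell $Q$ of level $k_0$ with center $t_Q$, put $P^Q=T_{t_Q}P$, using a ball containing $t_Q$. For each child $Q'$ of a cell $Q$, define recursively $P^{Q'}=T_{t_{Q'}}P^Q$. All these distributions belong to $\mathcal P$, as do those constructed below.

(i) Choose a level of side $\varepsilon\asymp n^{-1/6}$, and put $P_t=T_tP^Q$ on each of its cells. Within a cell, $\partial\lambda$ varies by $O(\varepsilon)$, and $s_\theta=s_{P^Q}+O(\varepsilon)$ by (A.1). Hence

$$\|e_{\theta,t}\|_\infty\le C\varepsilon|t-\theta|.$$

The error in Lemma A4 is then $O\{\varepsilon^2+1/(\varepsilon\sqrt n)\}=O(n^{-1/3})$, uniformly in $\theta$. Apply (A.6) and subtract (3).

(ii) Define $P_\theta$ as the limit of $P^Q$ along the cells containing $\theta$. By (A.8), the log densities converge uniformly, and the estimating equation passes to the limit. If $\theta$ lies in a cell $Q$ of level $k$, summing (A.8) and using (A.1) gives

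$$\log(dP_\theta/dP^Q)=(\theta-t_Q)^\top s_{P^Q}+O(4^{-k}).$$

Thus $\|e_{\theta,t}\|_\infty\le C4^{-k}$ whenever $\theta$ and $t$ share a cell of level $k$.

The set of $\theta$ for which $\theta$ and $\theta+h/\sqrt n$ are first separated at level $l+1$ has volume at most $C2^l|h|/\sqrt n$. For the partition of side $\varepsilon=2^{-k}$, the last term of Lemma A4 therefore has integral at most

$$Cn\sum_{l\ge k}16^{-l}2^l/\sqrt n\le C\sqrt n\,\varepsilon^3.$$

Take $\varepsilon\asymp n^{-1/4}$, apply (A.6) and subtract (3).

(iii) Fix a cell $Q$ of level $k_0$. Near $(t_Q,1)$, consider the pairs $(t,p)\in\mathbb R^d\times L^\infty(P^Q)$ with $\int p\,dP^Q=1$ and $\int pG(\cdot,t)\,dP^Q=0$. They form a $C^2$ Banach manifold, because $\Omega$ is nonsingular. Let $\mathbf e_k$ be the coordinate vectors. The $C^1$ vector fields $(\mathbf e_k,s_kp)$ are tangent to this manifold, because $E(Gs^\top)=-D$.

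By the differentiation in (A.7), their Lie brackets have the form $(0,(\kappa_{kl}+b^\top G)p)$. Brackets are also tangent, which forces $\Omega b=0$. Hence the fields commute over $Q$ when $K=0$.

Their flows change log densities at bounded speed. After increasing $k_0$ if necessary, they remain in $\mathcal P$ while crossing $Q$. Commuting fields have commuting flows (Lang 1999), so these flows produce a family on $Q$ with $\partial_t\log p_t=s_t$. By (A.1), $\|e_{\theta,t}\|_\infty\le C|t-\theta|^2$. Lemma A4 with this fixed partition, (A.6) and (3) finish the proof. ∎

*Proof of Proposition 2.* The function $j$ lies between positive constants. It is upper semicontinuous, because $T_tP\in\mathcal P$ for $t$ near $\theta(P)$. Proposition 1 therefore applies to $\pi^*$ and gives $\inf_FI_n^e(\pi^*,F)\ge V_n-o(1)$. The inequalities in (5) follow from (2).

There are Lipschitz functions $\bar j>j$ decreasing pointwise to $j$. For each of them, the subclass on which $|J(P)|^{1/2}<\bar j\{\theta(P)\}$ satisfies (C1)-(C3). Construct the families $F_n$ of Proposition 3(i) in this subclass.

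For a Lipschitz function $f$, apply Lemma A4 with density proportional to $\bar je^f$. By (A.6), uniformly over all priors $\pi'$,

$$I_n(\pi',F_n)\le a_n+\log\int\bar je^f-\int f\,d\pi'+o(1).\tag{A.9}$$

Take $f=0$, let $n\to\infty$, and then let $\bar j\downarrow j$. This proves that all three quantities in (5) equal $V_n+o(1)$.

For asymptotically optimal $\pi_n$, (A.9) gives $\limsup_n\int f\,d\pi_n\le\log\int e^f\,d\pi^*$. Replace $f$ by $\pm uf$, divide by $u$, and let $u\downarrow0$. It follows that $\int f\,d\pi_n\to\int f\,d\pi^*$ for every Lipschitz $f$. ∎

We turn to the lower bounds. For an arbitrary family, define

$$\Xi(\theta,t)=P_t-\{1+(t-\theta)^\top s_\theta\}P_\theta,\qquad x_n(\theta,h)=\sqrt n\,\|\Xi(\theta,\theta+h/\sqrt n)\|.$$

Set $x_n=0$ if either endpoint is outside $\Theta$. Put

$$\mathcal E_n=\iint_{|h|\le1}\min(1,x_n^2)\,d\theta\,dh,\qquad \mathcal L_n=\iint_{|h|\le1}\min(1,x_n)\,d\theta\,dh.$$

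The Cauchy-Schwarz inequality gives $\mathcal L_n\le C\mathcal E_n^{1/2}$.

*Lemma A5.* For a regular prior, $\mathcal E_n\le C\{\Delta_n(\pi,F)+\rho_n\}$.

*Proof.* Write $\mathrm{Hel}^2(\alpha,\beta)=\int(\sqrt{d\alpha}-\sqrt{d\beta})^2$. For probability measures, it is bounded by both KL and the total variation norm of the difference.

Draw $\theta\sim\pi$, then $X\sim P_\theta^n$, and then $t\sim\pi_e(\cdot\mid X)$. Call the joint law $\mu$. Let $\nu$ have the same marginal for $X$, with $\theta$ and $t$ drawn independently from $\pi_e(\cdot\mid X)$. Then $\mathrm{KL}(\mu\|\nu)=\Delta_n$, and $\nu$ is symmetric in $\theta$ and $t$.

Modify $\mu$ by drawing $t$ from $N_\theta$ instead. By Lemma A3 and the triangle inequality, the modified law and its image under exchange of $\theta$ and $t$ have squared Hellinger distance at most $C(\Delta_n+\rho_n)$. For $t=\theta+h/\sqrt n\in\Theta$, their sections with respect to $d\theta\,dh$ are

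$$\alpha=\pi(\theta)\varphi(h\mid S_\theta)P_\theta^n,\qquad \beta=\pi(t)\varphi(-h\mid S_t)P_t^n.$$

The two Gaussian densities use $J_\theta$ and $J_t$, respectively. It suffices to show, for $|h|\le1$ and $x=x_n(\theta,h)$, that

$$\mathrm{Hel}^2(\alpha,\beta)\ge c\min(1,x^2)-C/n.\tag{A.10}$$

Write $\Xi=\Xi(\theta,t)$ and $\delta=t-\theta$. We have $\|P_t-P_\theta\|\le C(1+x)/\sqrt n$. The measure $\Xi$ has total mass zero, and the estimating equations give

$$\int G(\cdot,\theta)\,d\Xi=\{D(P_\theta)-D(P_t)\}\delta+O(|\delta|^2)=O\{(1+x)/n\}.$$

Choose $|f_0|\le1$ with $\int f_0\,d\Xi=\|\Xi\|$, and put $f=\Pi(f_0-E_\theta f_0)$, with $\Pi$ computed at $P_\theta$. Then $f$ is uniformly bounded, and it is orthogonal to $1$ and $s_\theta$ under $P_\theta$. For $U=n^{-1/2}\sum_if(X_i)$, it follows that

$$E_tU=\sqrt n\int f\,d\Xi=x+O\{(1+x)/\sqrt n\}.$$

By (A.1), $|E_t(s_tf)|\le C(1+x)/\sqrt n$. Applying Lemma A2 under each distribution gives

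$$\int U\,d\alpha=O(n^{-1/2}),\qquad \int(U-E_tU)\,d\beta=O\{(1+x)/\sqrt n\}.$$

The total mass of $\beta$ lies between positive constants. Hence $\int U\,d(\beta-\alpha)\ge cx-C/\sqrt n$. Since the Gaussian densities are bounded, $\int U^2\,d(\alpha+\beta)\le C(1+x^2)$. Now (A.10) follows from

$$\Big\{\int U\,d(\beta-\alpha)\Big\}^2\le2\,\mathrm{Hel}^2(\alpha,\beta)\int U^2\,d(\alpha+\beta).\qquad∎$$

*Lemma A6.* Let $\gamma=n^{-1/2}$, $\varepsilon=m\gamma\le1$ and $|h_1|,|h_2|\le1$. Form a loop $\theta_0,\ldots,\theta_{4m}=\theta_0$ in $\Theta$ by taking $m$ steps of each of $\gamma h_1$, $\gamma h_2$, $-\gamma h_1$ and $-\gamma h_2$, in that order. Put $Y=E_{\theta_0}|h_1^\top\kappa h_2|$. Then

$$\sigma:=\sum_{i=0}^{4m-1}\|\Xi(\theta_i,\theta_{i+1})\|\ge c\varepsilon^2Y-C(\varepsilon^3+\varepsilon\gamma).$$

*Proof.* Since $Y\le C$, we may assume that $\sigma\le\varepsilon^2$. Write $\delta_i=\theta_{i+1}-\theta_i$. By definition,

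$$P_{\theta_{i+1}}-P_{\theta_i}=\delta_i^\top s_{\theta_i}P_{\theta_i}+\Xi(\theta_i,\theta_{i+1}).\tag{A.11}$$

Summing first gives $\|P_{\theta_i}-P_{\theta_0}\|\le C\varepsilon$. Summing again and using (A.1) gives

$$P_{\theta_i}=\{1+(\theta_i-\theta_0)^\top s_{\theta_0}\}P_{\theta_0}+O(\varepsilon^2).$$

We can therefore insert (A.7) in (A.11). Around the loop,

$$\sum_i\delta_i=0,\qquad \sum_i(\theta_i-\theta_0)\delta_i^\top=\varepsilon^2(h_1h_2^\top-h_2h_1^\top)+O(\varepsilon\gamma).$$

The left sides of (A.11) sum to zero, so

$$\varepsilon^2E_{\theta_0}|h_1^\top(W-W^\top)h_2|\le\sigma+C(\varepsilon^3+\varepsilon\gamma).$$

The operator $\Pi$ is uniformly bounded on $L^1(P_{\theta_0})$, and $\Pi(W-W^\top)=\kappa$. ∎

*Proof of Proposition 4.* Integrate the loops of Lemma A6 over $h_1,h_2$ in the unit ball and over $\theta_0$ at distance at least $2\varepsilon$ from $\partial\Theta$. Equivalence of norms on matrices gives

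$$\int Y\ge c\bar K(F)-C\varepsilon.\tag{A.12}$$

Let $y_i=\sqrt n\,\|\Xi(\theta_i,\theta_{i+1})\|$. For fixed $h_1,h_2$, each $\theta_i$ is a translate of $\theta_0$. Therefore

$$\int\sum_i\min(1,y_i^2)\le Cm\,\mathcal E_n,\qquad \int\sum_i\min(1,y_i)\le Cm\,\mathcal L_n.\tag{A.13}$$

(i) Take $m=\lceil n^{1/3}\rceil$, so that $\varepsilon\asymp n^{-1/6}$ and $n\varepsilon^4/m\asymp1$. By the Cauchy-Schwarz inequality and Lemma A6,

$$\sum_i\min(1,y_i^2)\ge\min\{1,n\sigma^2/(4m)\}\ge c(Y-C\varepsilon)_+^2.$$

Jensen's inequality, (A.12) and (A.13) give $\mathcal E_n\ge c\bar K(F)^2n^{-1/3}-Cn^{-2/3}$. Apply Lemma A5. Small values of $n$ are covered by increasing $C$.

(ii) Take $m=\lceil n^{1/4}\rceil$, so that $\varepsilon\asymp n^{-1/4}$. Then $\sum_i\min(1,y_i)\ge\min(1,\sqrt n\,\sigma)\ge c(Y-C\varepsilon)$. Hence

$$\mathcal L_n\ge c\bar K(F)n^{-1/4}-Cn^{-1/2}.\tag{A.14}$$

We now compare different sample sizes. If $u$ is the midpoint of $\theta$ and $t=\theta+\gamma h$, then

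$$\Xi(\theta,t)=\Xi(\theta,u)+\Xi(u,t)+\tfrac12\gamma h^\top(s_uP_u-s_\theta P_\theta).$$

Write $x'=x_{4n}(\theta,h)$ and $x''=x_{4n}(u,h)$. By (A.1), $x_n\le(1+C\gamma)(x'+x'')/2+C\gamma$. Consequently

$$\min(1,x_n)\le\tfrac12\{\min(2,x')+\min(2,x'')\}+C\gamma.$$

Since $\min(2,y)\le\min(1,y)+\min(1,y^2)$, integration gives

$$\mathcal L_n\le\mathcal L_{4n}+\mathcal E_{4n}+Cn^{-1/2}.\tag{A.15}$$

Suppose that $A=\limsup_nn^{1/4}\Delta_n$ is finite. Lemma A5 gives $\mathcal E_n\le C\{A+o(1)\}n^{-1/4}$, and thus $\mathcal L_n\to0$. Iterating (A.15) yields

$$\mathcal L_n\le\sum_{k\ge1}\mathcal E_{4^kn}+Cn^{-1/2}\le C\{A+o(1)\}n^{-1/4}.$$

Comparison with (A.14) gives $A\ge c\bar K(F)$.

(iii) Use only loops inside $Q$. The Lipschitz condition makes the $y_i$ uniformly bounded, so $y_i\le C_F\min(1,y_i)$. Choose $m$ so that $\varepsilon$ tends to a small positive constant. Lemma A6 and the versions of (A.12)-(A.13) on $Q$ give

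$$C_F\,\mathcal L_n\ge\varepsilon\Big\{c\int_QK(P_\theta)\,d\theta-C\varepsilon-C\gamma/\varepsilon\Big\}.$$

The right side has a positive limit if that constant is small enough. Now use $\mathcal L_n\le C\mathcal E_n^{1/2}$ and Lemma A5. ∎

Corollary 1 follows directly from Propositions 3 and 4.

*Proof of Corollary 2.* For the distributions in the hypothesis, all tilts of some fixed small length stay in $\mathcal P$. The functions $t\mapsto|J(T_tP)|^{1/2}$ have uniformly bounded first and second derivatives. They lie above $j$ and can be chosen arbitrarily close to $j$ at any given point. Thus $j$ is Lipschitz, and $j(t+u)+j(t-u)-2j(t)\le C|u|^2$ for small $u$.

On each coordinate line, the derivative of $j$ consequently has uniformly bounded variation. Applying the midpoint rule one coordinate at a time shows that its error for $\int j$, with mesh $\varepsilon$, is $O(\varepsilon^2)$.

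For each cell $Q$ of side $\varepsilon$, choose $P^Q$ with parameter $t_Q$ and $|J(P^Q)|^{1/2}\le j(t_Q)+\varepsilon^2$. Put $P_t=T_tP^Q$ on $Q$ and $g(t)=|J_t|^{1/2}$. Taylor expansion at the cell centers gives

$$g\ge j,\qquad \int g\le\int j+C\varepsilon^2.$$

Since $\pi^*$ is regular, letting $\varepsilon\downarrow0$ in the uniform expansion (3) proves the first assertion.

For $\varepsilon\asymp n^{-1/6}$, apply Lemma A4 with density proportional to $g$, as in Proposition 3(i). By (A.6), $\sup_\pi I_n(\pi,F)\le V_n+Cn^{-1/3}$ for this family.

Conversely, (7) gives, for every family,

$$I_n(\pi^*,F)\ge V_n+\int\pi^*(\theta)\log\frac{|J_\theta|^{1/2}}{j(\theta)}\,d\theta+c\bar K(F)^2n^{-1/3}-C\rho_n.$$

The integrand is nonnegative. If $|J_\theta|^{1/2}\ge j(\theta)+a$ on at least half of $\Theta$, the integral exceeds a positive constant. Otherwise $\bar K(F)\ge a/2$. In both cases, the excess over $V_n$ is at least a constant multiple of $n^{-1/3}$ for large $n$. ∎
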